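\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kl}{\mathsf{D}}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{The Optimal Penalty in the\\ Universal Portfolio Concentration Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence sequences for a bounded mean can be built from the log wealth $K_t$ of the best constant bet in hindsight. Orabona and Jun proved that, with probability $1-\delta$, $K_t$ stays below $\ln\frac1\delta$ plus a penalty of about $\frac12\ln t$, the regret of universal portfolio. We determine how small the penalty can be under the same assumptions. We first prove an explicit time-uniform inequality with an iterated logarithm penalty, an optimal leading constant, and no dependence on the mean. We then compute the worst-case probability that $K_t$ crosses an arbitrary nondecreasing boundary, by matching a mixture of bets with an adaptive data-generating process. This characterizes all valid boundaries up to a universal additive constant. For a growing horizon, it gives the optimal threshold up to $o(1)$, at confidence levels ranging from constant to arbitrarily high.
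\end{abstract}

\section{Introduction}
\label{sec:intro}

We study the sequential estimation of a bounded mean. The observations $X_1,X_2,\dots$ lie in $[0,1]$, and the only assumption on their joint law is
\begin{equation}
\label{eq:assumption}
\E[X_t\mid X_1,\dots,X_{t-1}]=\mu\in(0,1).
\end{equation}
A natural measure of the evidence against $\mu$ is the log wealth of the best constant bet,
\[
K_t=\max_{\beta\in[-\frac1{1-\mu},\frac1\mu]}\ \sum_{i=1}^t\ln\bigl(1+\beta(X_i-\mu)\bigr).
\]
The main theorem of \citet{OJ} states that
\begin{equation}
\label{eq:oj}
\Pr\Bigl\{\exists t: K_t\ge\ln\tfrac1\delta+R_t\Bigr\}\le\delta,
\end{equation}
where $R_t\le\ln\frac{\sqrt\pi\,\Gamma(t+1)}{\Gamma(t+1/2)}$ is a regret bound for universal portfolio, of size $\frac12\ln t+O(1)$. Solving this inequality for $\mu$ produces a confidence sequence, and a smaller penalty produces a narrower one.

As a worst-case regret, $\frac12\ln t$ cannot be improved. As a penalty it can, since $K_t$ obeys a law of the iterated logarithm. We ask for the full answer: given a boundary $g_1\le g_2\le\cdots$, how likely can it be under \eqref{eq:assumption} that $K_t\ge g_t$ for some $t$? Our results are the following.
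\begin{itemize}
\item We bound this probability by essentially $\sum_t\frac1t\sqrt{g_t/\pi}\,e^{-g_t}$, plus an explicit initial term (Theorem~\ref{thm:explicit}). The bound is free of $\mu$, it replaces $\frac12\ln t$ by $(1+o(1))\ln\ln t$, and the constant $1/\sqrt\pi$ is optimal.
\item For every $\mu$ and every boundary, we show that the worst-case crossing probability is $1-e^{-\Lambda}$ up to a controlled error, where $\Lambda$ is a one-dimensional integral (Theorem~\ref{thm:exact}).
\item We deduce a necessary and sufficient condition for a boundary to be valid, up to a universal additive constant (Theorem~\ref{thm:order}).
\item For a horizon $n\to\infty$, we find the optimal threshold up to $o(1)$, whether $\delta$ is fixed or decays at any speed (Theorem~\ref{thm:horizon}).
\end{itemize}
Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:def} fixes the notation. The results are stated in Sections~\ref{sec:explicit} and~\ref{sec:exact} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:num} compares thresholds numerically, and Section~\ref{sec:disc} describes what remains open.

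\section{History and Related Work}
\label{sec:rel}

\paragraph{Regret bounds and the optimal wealth}
Universal portfolios are due to \citet{Cover91}, and \eqref{eq:oj} rests on the analysis of \citet{CO96}. For two stocks and a known horizon $n$, the minimax regret is $\frac12\ln\frac{\pi n}2+o(1)$ \citep{OC98}. By the duality of \citet{HT10}, $K_t/t$ is also the empirical $\mathrm{KL}_{\inf}$ statistic of the bandit literature. For \emph{independent} data and a \emph{fixed} $n$, \citet{Ming} removed the regret term: their one-sided inequality gives $\Pr\{K_n\ge x\}\le2e^{-x}$. They also showed by an example that the one-sided inequality fails under sequential dependence.

\paragraph{Iterated logarithm bounds}
\citet{OJ} obtained a law of the iterated logarithm for bets restricted to $[-1,1]$, using a prior of \citet{Robbins70}. The closest result to Theorem~\ref{thm:explicit} is by \citet{AR26}, who treat all bets. They prove an eventual regret of $(1+o(1))\ln\ln V_t$, where $V_t=\sum_{i\le t}(X_i-\mu)^2$, and finite-time bounds whose constants diverge as $\mu$ approaches $0$ or $1$. \citet{RR26} prove the asymptotic law of the iterated logarithm for $\mathrm{KL}_{\inf}$ with i.i.d.\ data, and \citet{Orabona26} characterizes priors with first-order optimal expected rejection time. These works do not determine the worst-case crossing probability of a boundary.

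More is known for the smaller statistic $t\,\kl(\hat\mu_t,\mu)\le K_t$, where $\hat\mu_t$ is the sample mean and $\kl$ is the Bernoulli divergence. \citet{GC11} bound the probability that it reaches $x$ on a given side by time $n$ by $e\lceil x\ln n\rceil e^{-x}$, and \citet{SRR21} handle general boundaries. Their arguments use that the statistic is a function of the sample mean, which $K_t$ is not.

\paragraph{Mixtures and change of measure}
Our upper bounds use the method of mixtures \citep{Ville39,Robbins70}, localized around the best bet as in \citet{OJ}. The monotone ratio in Lemma~\ref{lem:curve} is a relative of an inequality of \citet{FGL15}. Limits of the form $1-e^{-\Lambda}$ go back to \citet{DE56}, and \citet{KPL25} give a refinement of Ville's inequality with a similar shape. Our lower bound integrates a change of measure over the alternative, as in the theory of repeated significance tests for i.i.d.\ parametric models \citep{LS77,Woodroofe82}. Estimating a parameter in order to choose the most informative experiment is an idea of \citet{Chernoff59}. What we add is the identification of the extremal data for $K_t$, and a single process satisfying \eqref{eq:assumption} that is nearly extremal for all relevant bets at once.

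\section{Setting and Definitions}
\label{sec:def}

\paragraph{Wealth and boundaries}
A \emph{bet} is a number $\beta\in[-\frac1{1-\mu},\frac1\mu]$, and its wealth is $W_t(\beta)=\prod_{i\le t}(1+\beta(X_i-\mu))$. The function $\ln W_t$ is concave and vanishes at $0$. When $K_t>0$ it has a unique maximizer $\beta^*$. A \emph{boundary} is a nondecreasing sequence $g_t\in[1,\infty]$. Times with $g_t=\infty$ contribute zero to all sums and suprema. We study
\[
\alpha_\mu(g)=\sup\ \Pr\{\exists t\ge1:K_t\ge g_t\},
\]
where the supremum is over all laws on $[0,1]$-valued sequences that satisfy \eqref{eq:assumption}.

Ville's inequality says that a nonnegative supermartingale started at $a$ ever reaches $b$ with probability at most $a/b$. It applies to $\int W_t\,d\Pi$ for every finite measure $\Pi$ on bets.

\paragraph{The two sides}
For positive bets put $\nu=\mu$ and $Y_i=X_i/\mu$. For negative bets put $\nu=1-\mu$ and $Y_i=(1-X_i)/(1-\mu)$. On either \emph{side}, $Y_i\in[0,1/\nu]$ has conditional mean $1$, and
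\[
1+\beta(X_i-\mu)=1-\lambda+\lambda Y_i,\qquad\lambda=\nu|\beta|\in(0,1].
\]
We identify a bet with its side together with any one of the coordinates
\[
\lambda,\qquad\eta=\frac{\lambda}{1-\lambda},\qquad\theta=\ln\eta .
\]
Thus $d\theta=d\lambda/(\lambda(1-\lambda))$. The coordinates of $\beta^*$ are $\lambda^*,\eta^*,\theta^*$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

\section{An Iterated Logarithm Concentration for the Optimal Wealth}
\label{sec:explicit}

We begin with a fully explicit inequality. It involves the decreasing function
\[
\psi(x)=\Bigl(\int_{-1}^1e^{x(1-s^2)}\,ds\Bigr)^{-1}=\frac{\sqrt{x/\pi}\;e^{-x}}{\operatorname{erf}\sqrt x}.
\]

\begin{theorem}
\label{thm:explicit}
For every $\mu\in(0,1)$ and every boundary with $3\le g_1<\infty$,
\[
\alpha_\mu(g)\le(9+\ln g_1)\,\psi(g_1)+\sum_{t\ge1}\frac{\psi(g_t)}t .
\]
\end{theorem}

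\paragraph{Where the bound comes from}
We show that the log wealth, as a function of the odds $\eta$, lies above the parabola that passes through the origin and has its vertex at $(\eta^*,K_t)$. So, the measure $d\eta/\eta$ collects wealth at least $1/\psi(K_t)$, whatever $t$ is. Moreover, the bets that can be optimal at a crossing by time $t$ fill a range of $\ln\eta$ of total length about $\ln t$. The mean decides only how this length is divided between the two sides.

\begin{corollary}
\label{cor:boundary}
Let $\delta\in(0,1)$, and let $x_0\ge3$ solve $2(10+\ln x_0)\psi(x_0)=\delta$. Define $g_t$ by
\[
\psi(g_t)=\frac{\psi(x_0)}{u_t(1+\ln u_t)^2},\qquad u_t=1+\frac{\ln t}{10+\ln x_0}.
\]
Then $\alpha_\mu(g)\le\delta$ for all $\mu$. For fixed $\delta$, $g_t=\ln\ln t+\frac52\ln\ln\ln t+O(1)$.
\end{corollary}
\begin{proof}
A solution exists because $2(10+\ln3)\psi(3)>1$. Comparison with an integral gives $\sum_t\psi(g_t)/t\le(11+\ln x_0)\psi(x_0)$, so Theorem~\ref{thm:explicit} applies. The expansion follows from $\psi^{-1}(e^{-y})=y+\frac12\ln\frac y\pi+o(1)$.
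\end{proof}

\paragraph{Confidence sequences}
The statistic $K_t$ is quasiconvex in the candidate mean \citep[Lemma~2]{OJ}. Since $g_t$ does not depend on the candidate, the means with $K_t<g_t$ form an interval, whose endpoints can be found by bisection.

\section{The Worst-Case Crossing Probability of Every Boundary}
\label{sec:exact}

A mixture loses most when the peak of the wealth is narrow. Given $t$, $K_t$ and $\lambda^*$, the narrowest peak turns out to come from data $Y_i\in\{0,1/m\}$ for a suitable $m$. This leads to the following definitions. For $\lambda,m\in(0,1)$, let
\[
I(\lambda,m)=\kl(p,m)=p\ln\frac pm+(1-p)\ln\frac{1-p}{1-m},\qquad p=m+\lambda(1-m).
\]
By \eqref{eq:Ih} below, $I$ decreases from $\infty$ to $0$ as $m$ increases. For real $t,x>0$, let $m$ solve $tI(\lambda,m)=x$, and put
\[
J(t,x,\lambda)=t\lambda^2\,\frac{1-p}{p}.
\]
This is the curvature in $\theta$ of the log wealth of such data at a peak of height $x$ located at $\lambda$. For a boundary $g$, set
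\[
f_\nu(\theta)=\sup\Bigl\{e^{-g_t}\sqrt{J(t,g_t,\lambda)/(2\pi)}\ :\ t\in\mathbb N,\ tI(\lambda,\nu)\ge g_t\Bigr\},
\qquad
\Lambda_\mu(g)=\int_{\mathbb R}(f_\mu+f_{1-\mu})\,d\theta,
\]
with $\sup\emptyset=0$. We also need two simpler quantities:
\[
S(g)=\int_0^1\sup_{t\ge1}\Bigl\{e^{-g_t}\sqrt{\min(t\lambda,g_t)}\Bigr\}\frac{d\lambda}\lambda,
\qquad
S_0(g)=\sum_{t\ge1}\frac{e^{-g_t}}t .
\]

\begin{theorem}
\label{thm:exact}
For every $\eps>0$ there is $C_\eps<\infty$ such that, for all $\mu\in(0,1)$ and all boundaries $g$,
\[
\Bigl|\alpha_\mu(g)-\bigl(1-e^{-\Lambda_\mu(g)}\bigr)\Bigr|\le\eps\,S(g)+C_\eps\,S_0(g).
\]
\end{theorem}

We will see that $S$ has the order of $\sup_\mu\Lambda_\mu$. The sum $S_0$ lacks the square root factor, and it accounts for crossings at which the peak is too flat for a Laplace approximation. Hence the formula for $\sup_\mu\alpha_\mu$ is asymptotically exact whenever $S$ is bounded and $S_0/S\to0$. Without any such condition, we still obtain the right order.

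\begin{theorem}
\label{thm:order}
For every boundary, $c\min(1,S(g))\le\sup_\mu\alpha_\mu(g)\le C\,S(g)$.
\end{theorem}

Note that $S(g+a)\le\sqrt{1+a}\,e^{-a}S(g)$ for $a\ge0$. So, for $\delta$ below a universal constant, the condition $S(g)\le\delta$ describes the boundaries that can be used in \eqref{eq:oj}, up to a universal additive constant.

\paragraph{The optimal threshold for a finite horizon}
Take $g_t=x$ for $t\le n$ and $g_t=\infty$ afterwards. By Lemma~\ref{lem:J}(b), the supremum in $f_\nu$ is then attained at $t=n$, so
\begin{equation}
\label{eq:phi}
\Lambda_\mu(g)=e^{-x}\sqrt n\,\phi_\mu(x/n),\qquad
\phi_\mu(\kappa)=\sum_{\text{sides}}\int_{\{I(\lambda,\nu)\ge\kappa\}}\sqrt{\frac{J(1,\kappa,\lambda)}{2\pi}}\,d\theta .
\end{equation}
Put $\phi=\sup_\mu\phi_\mu$ and $\phi(\infty)=\sqrt{\pi/2}$. Let $x^*(n,\delta)$ be the infimum of the $x\ge1$ for which $\sup_\mu\alpha_\mu(g)\le\delta$.

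\begin{theorem}
\label{thm:horizon}
Let $n\to\infty$, let $\delta=\delta_n\in(0,\frac12]$, and put $\xi=-\ln\ln\frac1{1-\delta}=\ln\frac1\delta+O(\delta)$.
\begin{enumerate}
\item[(i)] If $\xi/n\to0$, then
\[
x^*(n,\delta)=y+\tfrac12\ln\tfrac y\pi+o(1),\qquad y=\xi+\ln\ln\tfrac n\xi .
\]
The same holds if the supremum over $\mu$ is replaced by any given $\mu=\mu_n$.
\item[(ii)] If $\xi/n\to\kappa\in(0,\infty]$, then
\[
x^*(n,\delta)=\ln\tfrac1\delta+\tfrac12\ln n+\ln\phi(\kappa)+o(1).
\]
\end{enumerate}
\end{theorem}

For fixed $\delta$, the threshold is $\ln\ln n+\frac12\ln\ln\ln n-\frac12\ln\pi+\xi+o(1)$. This is the value that the theorem of \citet{DE56} gives for a Gaussian random walk, so adaptive dependence costs nothing in this limit. At the other extreme, $\kappa=\infty$, the optimal penalty is the minimax regret $\frac12\ln\frac{\pi n}2$. Part (i) with $\delta=1/\ln n$ also shows that the coefficient of the sum in Theorem~\ref{thm:explicit} cannot be reduced, for any $\mu$.

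\begin{remark}[The price of dependence at a fixed time]
A process can output $\mu$ forever after a crossing. Hence $x^*(n,\delta)$ is also the optimal threshold for the single statistic $K_n$ under \eqref{eq:assumption}. Theorem~\ref{thm:horizon} therefore says by how much the threshold $\ln\frac2\delta$ of \citet{Ming} must grow when independence is dropped.
\end{remark}

\section{Proofs of the Results}
\label{sec:proofs}

\subsection{The Shape of the Wealth}

Let $h(a)=-\frac1a\ln(1-a)=\sum_{j\ge0}\frac{a^j}{j+1}$, which is increasing and convex on $[0,1)$. With $p=m+\lambda(1-m)$ and $a=\lambda/p$, we have $1-a=(1-\lambda)m/p$ and $1-p=(1-\lambda)(1-m)$. Substituting,
\begin{equation}
\label{eq:Ih}
I(\lambda,m)=\lambda\bigl(h(a)-h(\lambda)\bigr),\qquad J=t\lambda(a-\lambda).
\end{equation}

\begin{lemma}
\label{lem:curve}
Fix $X_1,\dots,X_t\in[0,1]$ with $K=K_t>0$. Let $W$ be the wealth of a bet on the side of $\beta^*$.
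\begin{enumerate}
\item[(a)] If $\lambda\le\lambda^*$, then $\ln W\ge\lambda K$ and $W\ge\lambda^te^K$.
\end{enumerate}
If $\lambda^*<1$, then also, for all $\lambda<1$,
\begin{enumerate}
\item[(b)] $K\le tI(\lambda^*,\nu)$ and $t\lambda^*\ge1-e^{-K}$;
\item[(c)] $\ln W\ge K-K(\eta/\eta^*-1)^2$;
\item[(d)] $\ln W\ge K-\frac12J(t,K,\lambda^*)\,(e^{|\theta-\theta^*|}-1)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from concavity and from $1-\lambda+\lambda Y_i\ge\frac\lambda{\lambda^*}(1-\lambda^*+\lambda^*Y_i)$.

Let $\lambda^*<1$ and $q_i=\lambda^*Y_i/(1-\lambda^*+\lambda^*Y_i)\in[0,1)$. The first-order condition reads $\sum_iq_i=t\lambda^*$. Put $s=\eta/\eta^*-1\ge-1$. Since $W=\prod_i\frac{1+\eta Y_i}{1+\eta}$,
\begin{align*}
\Delta(s):=K-\ln W&=\sum_i\bigl[\ln(1+s\lambda^*)-\ln(1+sq_i)\bigr]\\
&=s^2\sum_i(q_i-\lambda^*)^2\int_0^1\frac{(1-u)\,du}{\bigl(1+s((1-u)\lambda^*+uq_i)\bigr)^2}.
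\end{align*}
The second line is Taylor's formula in $q_i$ around $\lambda^*$, whose linear terms sum to zero. Thus $\Delta(s)/s^2$ is nonincreasing, and $\Delta(-1)=K$ gives (c). Each denominator is at least $\min(1,1+s)^2$, so
\[
\Delta(s)\le\tfrac12\hat J\,(e^{|\theta-\theta^*|}-1)^2,\qquad\hat J=\sum_i(q_i-\lambda^*)^2 .
\]
Next, write
\begin{equation}
\label{eq:Kq}
K=\Delta(-1)=\sum_iq_ih(q_i)-t\lambda^*h(\lambda^*).
\end{equation}
Jensen's inequality with weights $q_i/(t\lambda^*)$ gives $K\ge t\lambda^*\bigl[h\bigl(\lambda^*+\hat J/(t\lambda^*)\bigr)-h(\lambda^*)\bigr]$. By \eqref{eq:Ih}, $\hat J\le J(t,K,\lambda^*)$, which proves (d).

Finally, $Y_i\le1/\nu$ implies $q_i\le\lambda^*/(\nu+\lambda^*(1-\nu))$, so \eqref{eq:Kq} and \eqref{eq:Ih} give $K\le tI(\lambda^*,\nu)$. If $t\lambda^*<1$, then $q_i\le t\lambda^*$ and \eqref{eq:Kq} give $K\le-\ln(1-t\lambda^*)$.
\end{proof}

\begin{lemma}
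\label{lem:J}
Let $J=J(t,x,\lambda)$, let $m,p$ be as in its definition, and let $v=\ln(p/m)$.
\begin{enumerate}
\item[(a)] $J=t\lambda(1-\lambda)(1-e^{-v})$ and $\frac x{t\lambda}\le v\le\frac{2x}{t\lambda}$. Hence
\[
\tfrac12(1-\lambda)\min(t\lambda,x)\le J\le(1-\lambda)\min(t\lambda,2x).
\]
\item[(b)] For fixed $\lambda$, $J/x$ is a nonincreasing function of $x/t$. There is a function $\chi$ with $\chi(0+)=2$ such that $(1-\frac{2x}{t\lambda})\chi(\lambda)\le J/x\le\chi(\lambda)$.
\item[(c)] $|\partial\ln J/\partial\theta|\le3$.
\item[(d)] For $\nu\in(0,1)$, let $w=\min\bigl(\lambda,\lambda^2\frac{1-\nu}\nu\bigr)$. Then $\frac w4\le I(\lambda,\nu)\le\lambda^2\frac{1-\nu}\nu$. If $tI(\lambda,\nu)\ge x$, then $m\ge\nu$ and $J\le tw$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\varphi(\ell)=h(1-e^{-\ell})=\frac\ell2+\frac\ell2\coth\frac\ell2$. With $z=\ell/2$, we have $\varphi''=\frac{z\coth z-1}{2\sinh^2z}\in[0,\frac16]$, and $\varphi'$ increases from $\frac12$ to $1$ on $[0,\infty)$. Put $\ell=-\ln(1-\lambda)$. Then $1-a=e^{-\ell-v}$, so \eqref{eq:Ih} gives the formula for $J$ and
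\begin{equation}
\label{eq:v}
\frac x{t\lambda}=\varphi(\ell+v)-\varphi(\ell).
\end{equation}
This proves (a). For (b), write
\[
\frac Jx=(1-\lambda)\cdot\frac{1-e^{-v}}v\cdot\frac v{\varphi(\ell+v)-\varphi(\ell)} .
\]
Both fractions decrease in $v$, and $v$ increases with $x/t$. Their product lies between $(1-v)/\varphi'(\ell)$ and $1/\varphi'(\ell)$, so we can take $\chi=(1-\lambda)/\varphi'(\ell)$.

For (c), differentiate \eqref{eq:v} in $\theta$:
\[
-(1-\lambda)\frac x{t\lambda}=\varphi'(\ell+v)\,v'+\lambda\bigl(\varphi'(\ell+v)-\varphi'(\ell)\bigr).
\]
Hence $|v'|\le2v$, and $|\partial\ln J/\partial\theta|\le|1-2\lambda|+|v'|/(e^v-1)\le3$.

In (d), the upper bound on $I$ is the bound of a KL divergence by the chi-square divergence. Part (a) with $t=1$ and $x=I(\lambda,\nu)$ gives $I(\lambda,\nu)\ge\frac{\lambda^2(1-\nu)}{2(\nu+\lambda(1-\nu))}\ge\frac w4$. The last claim holds because $I$ decreases in $m$, and then $p\ge\max(\lambda,\nu)$.
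\end{proof}

\subsection{Proof of Theorem~\ref{thm:explicit}}

\begin{proof}
Put $x=g_1$ and $\psi_t=\psi(g_t)$. We may assume $\psi_t\to0$, since otherwise the sum diverges. Consider a time $t$ with $K_t\ge g_t$.

Suppose first that $\lambda^*\ge x/(1+x)$. By Lemma~\ref{lem:curve}(a), the bet with $\eta=x$ on the same side has log wealth at least $x^2/(1+x)\ge x-1$. By Ville's inequality, this ever happens with probability at most $2e^{1-x}\le2e\sqrt{\pi/3}\,\psi_1\le5.57\,\psi_1$.

Otherwise, Lemmas~\ref{lem:curve}(b) and~\ref{lem:J}(d) give
\[
z_t:=\max\Bigl(\frac1{2t},\sqrt{\frac{x\nu}{t(1-\nu)}}\Bigr)\le\lambda^*<1,\qquad\text{so}\quad\eta^*\in[z_t,x].
\]
On a side with $z_t<1$, define $\omega_t(\eta)=\sup_{z\in[z_t,x]}(2z-\eta)_+/z^2$. On a side with $z_t\ge1$, put $\omega_t=0$. These functions are nondecreasing in $t$. The supremum is attained at the point of $[z_t,x]$ closest to $\eta$, so $\int_0^\infty\omega_t\,d\eta=\frac32+\ln\frac x{z_t}+\frac12$ when $z_t<1$. The product of the two values of $z_t$ is at least $x/t$. So, the total mass is at most $4+\ln(xt)$ if both sides have $z_t<1$, and at most $2+\ln(2xt)\le4+\ln(xt)$ otherwise.

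Let $\Pi$ have density $\sum_n(\psi_n-\psi_{n+1})\omega_n$ in $\eta$ on each side. This density is at least $\psi_t\omega_t$. With $r=\eta/\eta^*$, Lemma~\ref{lem:curve}(c) yields
\[
\int W_t\,d\Pi\ge\psi_t\int_0^2e^{K_t(1-(r-1)^2)}(2-r)\,dr=\frac{\psi(g_t)}{\psi(K_t)}\ge1 .
\]
By Ville's inequality, this ever happens with probability at most the mass of $\Pi$. Using $\ln n\le\sum_{t\le n}\frac1t-0.57$, that mass is at most $(3.43+\ln x)\psi_1+\sum_t\psi_t/t$. Adding the two cases completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}: Upper Bound}
\label{sec:upper}

We start with facts used in both directions. Write $\Lambda,S,S_0$ without arguments, and let $\bar f(\lambda)$ be the supremum in the definition of $S$. Since $I$ increases in $\lambda$, Lemma~\ref{lem:J}(c) gives
\begin{equation}
\label{eq:lip}
f_\nu(\theta+u)\ge e^{-3u/2}f_\nu(\theta)\qquad(u\ge0).
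\end{equation}
Lemma~\ref{lem:J}(a) and the inequalities $\sqrt\lambda\,\bar f(1)\le\bar f(\lambda)\le\bar f(1)$ give
\begin{equation}
\label{eq:fbar}
f_\nu(\theta)\le\sqrt{1-\lambda}\,\bar f(\lambda),\qquad\bar f\le\min\bigl(S/2,\sqrt{g_1}e^{-g_1}\bigr),\qquad\text{and hence}\quad\Lambda\le CS .
\end{equation}
Also $S_0\le3S$, because $\bar f\ge e^{-g_t}/\sqrt2$ on $[\frac1{t+1},\frac1t]$.

It suffices to prove the theorem for small $\eps$, with $C\eps S$ in place of $\eps S$. We may assume that $\mu\le\frac12$, by symmetry, and that $S<\infty$. We may also assume that $\Lambda\le1/\eps$ and that $g_1$ exceeds any prescribed function of $\eps$. Indeed, in the remaining cases the error term can be made at least $1$, since $\Lambda\le CS$ and $S_0\ge e^{-g_1}$.

Fix a law satisfying \eqref{eq:assumption}. Let $\tau$ be the first crossing time, and let $\beta^*$ be the best bet at time $\tau$. If $\lambda^*<1$, put $J=J(\tau,g_\tau,\lambda^*)$. By Lemma~\ref{lem:J}, $J\le2g_\tau$ and $J(\tau,K_\tau,\lambda^*)\le JK_\tau/g_\tau$. So, Lemma~\ref{lem:curve}(d) gives
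\begin{equation}
\label{eq:local}
\ln W_\tau\ge g_\tau-\tfrac12J\,(e^{|\theta-\theta^*|}-1)^2\qquad\text{for }|\theta-\theta^*|\le\tfrac12 .
\end{equation}
Let $M\ge3$ be large in terms of $\eps$, and let $G=\{\tau<\infty,\ \lambda^*<1,\ J\ge M\}$.

\paragraph{Flat peaks}
On $\{\tau<\infty\}\setminus G$, some bet with $\theta=j\in\mathbb Z$ and $|j|\le\ln\tau+2$ has $\ln W_\tau\ge g_\tau-M$. Indeed, if $\theta^*\le\ln\tau$, then $\theta^*\ge-\ln(2\tau)$ by Lemma~\ref{lem:curve}(b), and we apply \eqref{eq:local} at the nearest integer. Otherwise we take $j=\lfloor\ln\tau\rfloor$, for which $\lambda^\tau\ge e^{-e}$, and apply Lemma~\ref{lem:curve}(a). Ville's inequality for each of these bets, and the monotonicity of $g$, give
\begin{equation}
\label{eq:flat}
\Pr(\{\tau<\infty\}\setminus G)\le2e^M\sum_{j\in\mathbb Z}\exp\bigl(-g_{\lceil e^{|j|-2}\rceil}\bigr)\le Ce^MS_0 .
\end{equation}

\paragraph{Narrow peaks}
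Let $\Pi$ have density $e^{5\eps}f_\nu(\theta+\eps)$ in $\theta$ on each side. Its mass is $\Lambda'=e^{5\eps}\Lambda$. On $G$, let $N$ be the set of bets on the side of $\beta^*$ with $|\theta-\theta^*|\le\eps$. These bets satisfy $\beta/\beta^*\in[\frac12,2]$. By Lemma~\ref{lem:curve}(b), the time $\tau$ is allowed in the supremum defining $f_\nu(\theta^*)$. So, by \eqref{eq:lip} and \eqref{eq:local}, if $M$ is large enough then
\begin{equation}
\label{eq:window}
\int_NW_\tau\,d\Pi\ge e^{2\eps}\sqrt{\frac J{2\pi}}\int_{-\eps}^\eps\exp\bigl(-\tfrac12Je^{2\eps}u^2\bigr)\,du\ge1\qquad\text{on }G.
\end{equation}
This already shows that $\Pr(G)\le\Lambda'$.

\paragraph{Small bets keep their money}
To improve $\Lambda'$ to $1-e^{-\Lambda'}$, define
\[
Q(b)=\Pr(G,\ |\beta^*|\ge b),\qquad U(\beta)=\E[W_\tau(\beta);\,G,\ \beta\in N].
\]
We claim that, for every bet $\beta\neq0$,
\begin{equation}
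\label{eq:claim}
U(\beta)+Q(|\beta|/2)\le1+\eps .
\end{equation}
Let $\zeta\in(0,1)$, $A\ge4$, and $G'=G\cap\{|\beta^*|>2A|\beta|\}$. On $G'$ we have $\beta\notin N$. By \eqref{eq:window}, Ville's inequality and \eqref{eq:fbar},
\begin{equation}
\label{eq:middle}
Q(|\beta|/2)-\Pr(G')\le\Pi\bigl\{\beta':|\beta|/4\le|\beta'|\le4A|\beta|\bigr\}\le C\sqrt{g_1}e^{-g_1}\ln A .
\end{equation}

We next show that $W_\tau(\beta)\ge1-\zeta$ on most of $G'$. Fix a sign that $\beta^*$ can take on $G'$, and let $\beta_1$ be the bet with that sign and $|\beta_1|=A|\beta|$. Let $\sigma$ be the first time at which $W_t(\beta_1)\le\zeta$. By concavity, every bet beyond $\beta_1$ has wealth at most $\zeta$ at time $\sigma$. Apply Ville's inequality from time $\sigma$ to the part of $\Pi$ beyond $\beta_1$. By \eqref{eq:window}, the probability that $G'$ occurs with this sign and $\tau\ge\sigma$ is at most $\zeta\Lambda'$.

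Now put $z_i=\beta_1(X_i-\mu)\ge-1$. For $t<\sigma$ we have $\sum_{i\le t}z_i\ge\ln W_t(\beta_1)>\ln\zeta$. Hence $1+\ln\frac1\zeta+\sum_{i\le t\wedge\sigma}z_i$ is a nonnegative martingale. Outside an event of probability $\zeta$, it stays below $L=(1+\ln\frac1\zeta)/\zeta$. In that case, for all $t<\sigma$,
\[
\Bigl|\sum_{i\le t}z_i\Bigr|\le L,\qquad\frac14\sum_{i\le t}\min(z_i^2,|z_i|)\le\sum_{i\le t}\bigl(z_i-\ln(1+z_i)\bigr)\le L,
\]
so that $\sum_{i\le t}z_i^2\le20L^2$. If $A$ is large in terms of $\zeta$, it follows that
\[
\ln W_t(\beta)=\sum_{i\le t}\ln(1\pm z_i/A)\ge-L/A-20L^2/A^2\ge-\zeta\qquad(t<\sigma).
\]
Taking both signs into account, optional stopping gives
\[
1\ge\E[W_\tau(\beta);\tau<\infty]\ge U(\beta)+(1-\zeta)\bigl(\Pr(G')-2\zeta(1+\Lambda')\bigr).
\]
Recall that $\Lambda\le1/\eps$. Choose $\zeta=c\eps^2$, then $A$, and then $g_1$ large enough in \eqref{eq:middle}. This proves \eqref{eq:claim}.

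\paragraph{Conclusion}
We have $\Pr(G,\ Q(|\beta^*|)\le q)\le q$ for all $q\ge0$. Using this, then \eqref{eq:window}, and then \eqref{eq:claim},
\[
\int_0^{\Pr(G)}\frac{dq}{1+\eps-q}\le\E\Bigl[\frac1{1+\eps-Q(|\beta^*|)};\,G\Bigr]\le\int\frac{U(\beta)}{1+\eps-Q(|\beta|/2)}\,d\Pi(\beta)\le\Lambda' .
\]
Thus $\Pr(G)\le(1+\eps)(1-e^{-\Lambda'})\le1-e^{-\Lambda}+C\eps S$. Adding \eqref{eq:flat} proves the upper bound. \qed

\subsection{Proof of Theorem~\ref{thm:exact}: Lower Bound}

We build a process that visits the scales of $|\beta|$ from large to small. At each scale it runs a short probe, which may select a small interval of bets. It then tries to push the best wealth on that interval exactly to the boundary, with as narrow a peak as possible.

We choose large constants $L,B,A,M$, in this order, each depending only on $\eps$ and the earlier ones. They are unrelated to those of Section~\ref{sec:upper}. For $b>0$, put $w(b)=\min(b\mu,b^2\mu(1-\mu))$. Since $\mu\le\frac12$, on both sides $w(|\beta|)$ equals the quantity $w$ of Lemma~\ref{lem:J}(d). Note that $r\,w(b)\le w(rb)\le r^2w(b)$ for $r\ge1$.

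\paragraph{Cells and their targets}
Cut each side into \emph{cells} $[\theta_0,\theta_0+\eps]$ with $\theta_0\in\eps\mathbb Z$. Write $\beta_0,\lambda_0$ for the other coordinates of the bet $\theta_0$, and put $\bar w=w(|\beta_0|)$. Give the cell the \emph{weight} $\eps f_\nu(\theta_0)$. By \eqref{eq:lip}, the total weight is within a factor $e^{2\eps}$ of $\Lambda$. Discard the cells of weight zero and those with $\lambda_0>1-\eps^2$. By \eqref{eq:fbar}, this loses weight at most $C\eps S$.

For each remaining cell, pick a time $t$ that attains the supremum $f_\nu(\theta_0)$ up to a factor $1-\eps$, and put
\[
x=g_t,\qquad T=\min\bigl(t,\,x/(\eps\bar w)\bigr),\qquad J=J(T,x,\lambda_0).
\]
Let $m,p,v$ correspond to $(T,x,\lambda_0)$ as in Lemma~\ref{lem:J}. Part (d) of that lemma gives $TI(\lambda_0,\nu)\ge x$, so $m\ge\nu$. Part (b) gives $J\ge(1-2\eps)J(t,x,\lambda_0)$, so
\begin{equation}
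\label{eq:target}
e^x\sqrt{2\pi/J}\le(1+C\eps)/f_\nu(\theta_0).
\end{equation}
Parts (a) and (d), together with $\lambda_0\le p$, give
\begin{equation}
\label{eq:sizes}
\tfrac12\eps^3\bar wT\le J\le\bar wT,\qquad J\le Tp(1-p),\qquad J\le2(1-\lambda_0)x,\qquad v\le2x/J .
\end{equation}

Discard the cells with $J<M$. For these, $f_\nu(\theta_0)\le C\sqrt M\sup_se^{-g_s}\sqrt{\min(s\lambda_0,1)}$. Writing $e^{-g_s}=\sum_{n\ge s}(e^{-g_n}-e^{-g_{n+1}})$ shows that
\[
\int_0^1\sup_se^{-g_s}\sqrt{\min(s\lambda,1)}\,\frac{d\lambda}\lambda\le\sum_n(e^{-g_n}-e^{-g_{n+1}})(2+\ln n)\le2S_0 .
\]
Since $1-\lambda\ge\eps^2/2$ on these cells, their total weight is at most $C\eps^{-2}\sqrt M\,S_0$.

Next, let $b_k=b(AB)^{-k}$ for $k\in\mathbb Z$, and let \emph{block} $k$ consist of the bets with $b_k\le|\beta|\le Ab_k$. If $\ln b$ is uniform on $[0,\ln(AB)]$, a given cell fails to lie inside a block with probability at most $(1+\ln B)/\ln(AB)$. This is at most $\eps$ for large $A$. Fix a value of $b$ for which such cells have weight at most $C\eps\Lambda$, and discard them. Finally, keep only finitely many cells, losing at most $\eps\Lambda$ more. The weight $\tilde\Lambda$ of the kept cells satisfies
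\begin{equation}
\label{eq:kept}
\Lambda-C\eps S-C\eps^{-2}\sqrt M\,S_0\le\tilde\Lambda\le CS .
\end{equation}

\paragraph{The process}
Only blocks that contain a kept cell are used. For these $b_k\le1/\mu$, so $w_k:=w(b_k)\le1$. Put $s_k=\lfloor\eps^2/w(Ab_k)\rfloor$. The process outputs $X=\mu$, which changes no wealth, except during the stages described next. It is \emph{free} if no stage is running and none has succeeded. If it is free at time $s_k$, it starts stage $k$, which has two parts.

\emph{Probe.} Draw $n_k=\lceil L/w_k\rceil$ independent observations with mean $\mu$ and values in $\{0,\min(1,\mu+1/b_k)\}$. The variables $z_i=b_k(X_i-\mu)$ lie in $[-1,1]$ and have variance $w_k$. Compute $\hat\beta=b_k\sum_iz_i/(n_kw_k)$. If $\hat\beta$ is in the interior of a kept cell of block $k$, select that cell. Otherwise the stage fails.

\emph{Climb.} Let $H$ denote the current maximum of $\ln W$ over the selected cell, where $W$ includes all observations so far. If $H\ge x$ at the start, the stage fails. Otherwise, on the side of the cell, repeatedly draw $Y\in\{0,1/m\}$ with mean $1$. This is allowed because $m\ge\nu$. Whenever the outcome $1/m$ would give $H>x$, use for that step the value $m'\in(m,1)$ for which the outcome $1/m'$ gives $H=x$. The stage \emph{succeeds} as soon as $H=x$. It fails if, without success, the total time is at least $t$, or the log gain $Z$ of the bet $\beta_0$ during the climb drops below $\ln\eps$.

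The resulting law $\Pr$ satisfies \eqref{eq:assumption}. A success occurs at a time $n\le t$, so $K_n\ge g_t\ge g_n$ and the boundary is crossed. The process equals $\mu$ after a deterministic time. Write $W_\infty$ for the final wealth, and let $\Pr_\beta$ have density $W_\infty(\beta)$ with respect to $\Pr$. Under $\Pr_\beta$, the conditional law of each observation is reweighted by $1+\beta(X-\mu)$.

We will compare the climb with the \emph{plain walk}, which always uses $m$ and never stops. Under $\Pr$, and under $\Pr_\beta$ for $\beta$ in the cell, replacing $m$ by $m'$ increases the probability of a nonzero outcome. So, we can couple the two so that they agree at every step of the climb, except possibly at a successful last step. If the plain walk reaches $H\ge x$ at a step that the climb also takes, then the climb succeeds at that step.

\paragraph{Stages rarely overlap}
Under $\Pr$, one step of the plain walk satisfies
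\[
\E e^{Z_1/2}=\sqrt{mp}+\sqrt{(1-m)(1-p)}\le1-\frac{(p-m)^2}8\Bigl(\frac1p+\frac1{1-m}\Bigr)\le1-\frac J{8T}.
\]
Hence a climb lasts more than $n$ steps with probability at most $\eps^{-1/2}(1-\frac J{8T})^n$. By \eqref{eq:sizes}, the expected length of stage $i$ is at most $(L+1+16\eps^{-4})/w_i$. For $k>i$ we have $s_k-s_i\ge(\eps^2B^{k-i}-2)/w_i$. By Markov's inequality, for large $B$,
\begin{equation}
\label{eq:busy}
\Pr\{\text{an earlier stage is running at time }s_k\}\le\sum_{j\ge1}\frac{L+1+16\eps^{-4}}{\eps^2B^j-2}\le\eps .
\end{equation}

\paragraph{The probe under a tilted law}
Let $F_k=\Pr\{\text{free at time }s_k\}$. Fix a kept cell of block $k$ and a bet $\beta$ in it with $\theta-\theta_0\in[\eps^2,\eps-\eps^2]$. Since $d\ln\lambda/d\theta=1-\lambda$, the distance from $\beta$ to the ends of the cell is at least $c\eps^4|\beta|$, and
\begin{equation}
\label{eq:margin}
\eps^4/2\le\lambda/\lambda_0-1\le2\eps(1-\lambda_0).
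\end{equation}

Up to time $s_k$, the total variation distance between $\Pr$ and $\Pr_\beta$ is at most $\eps$. To see this, note that $s_kw(|\beta|)\le\eps^2$. If $w(|\beta|)=\lambda$, then $W_{s_k}(\beta)\ge1-\eps^2$. Otherwise $\E W_{s_k}(\beta)^2\le(1+w(|\beta|))^{s_k}\le1+2\eps^2$. Consequently, with $\Pr_\beta$-probability at least $F_k-2\eps$, the process is free at time $s_k$ and $W_{s_k}(\beta_0)\le1/\eps$.

Under $\Pr_\beta$, the variables $z_i$ of the probe are i.i.d.\ with mean $\beta w_k/b_k$ and second moment at most $(1+|\beta|/b_k)w_k$. So, $\hat\beta$ has mean $\beta$ and variance at most $2\beta^2/L$. For large $L$, our cell is selected with conditional probability at least $1-\eps$.

The probe multiplies $W(\beta_0)$ by a factor whose $\Pr_\beta$-mean is at most $(1+A^2w_k)^{n_k}\le e^{A^2(L+1)}$. Moreover, $1/W_n(\beta_0)$ is a $\Pr_\beta$-supermartingale, because $\frac{1+\beta y}{1+\beta_0y}\le1+(\beta-\beta_0)y$ for $y\in[-\mu,1-\mu]$. Altogether, with $\Pr_\beta$-probability at least $F_k-5\eps$, our cell is selected and, at the end of the probe,
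\[
|\ln W(\beta_0)|\le A^2(L+1)+2\ln\tfrac1\eps=o(x).
\]
Here and in the next paragraph, $o(\cdot)$ refers to $M\to\infty$ with $\eps,L,B,A$ fixed, uniformly in everything else. By \eqref{eq:sizes}, $x\ge M/2$, $T\ge M$, $v=o(x)$, and the probe ends by time $(L+2)/w_k\le A^2(L+2)T/J=o(T)$.

\paragraph{The climb under a tilted law}
Put $\ell=-\ln(1-\lambda_0)$. Under $\Pr_\beta$, a step of the plain walk changes $Z$ by $v$ with probability $q=m+\lambda(1-m)$, and by $-\ell$ otherwise. We have $\kl(p,m)=x/T$ and $\kl(m,p)\le\frac{(p-m)^2}{p(1-p)}=\frac J{T(1-\lambda_0)^2}$. With \eqref{eq:sizes}, this gives
\begin{equation}
\label{eq:jeff}
\frac xT\le(p-m)(v+\ell)=\kl(p,m)+\kl(m,p)\le\frac{3x}{(1-\lambda_0)T},\qquad(v+\ell)^2\,Tp(1-p)\le\frac{9x^2}J .
\end{equation}
The drift of $Z$ is $\frac xT+(\frac\lambda{\lambda_0}-1)(p-m)(v+\ell)$. By \eqref{eq:margin} and \eqref{eq:jeff}, it lies between $(1+\eps^4/2)\frac xT$ and $(1+6\eps)\frac xT$.

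Let $D_n$ count the nonzero outcomes in $n$ steps of the plain walk. We have $p\le q\le2p$ and $1-q\ge e^{-\eps}(1-p)$. By Kolmogorov's inequality, with probability at least $1-\eps$,
\begin{equation}
\label{eq:counts}
\max_{n\le T}|D_n-nq|\le\sqrt{2Tp(1-p)/\eps}=o\bigl(Tp(1-p)\bigr).
\end{equation}
By \eqref{eq:jeff}, on this event the wealth after $n\le T$ plain steps satisfies
\begin{equation}
\label{eq:tube}
(1+\eps^4/2)\frac{nx}T-o(x)\le\ln W(\beta_0)\le(1+6\eps)\frac{nx}T+o(x).
\end{equation}
Since $e^{-Z}$ is a $\Pr_\beta$-supermartingale, $Z$ drops below $\ln\eps$ with probability at most $\eps$. Outside these exceptional events, the left side of \eqref{eq:tube} shows that, for large $M$, the climb succeeds before the total time reaches $T\le t$.

It cannot succeed much earlier. One step raises $H$ by at most $v+\eps=o(x)$, and concavity gives $H\le e^\eps\max(\ln W(\beta_0),0)$. So, by the right side of \eqref{eq:tube}, at least $(1-C\eps)T$ plain steps precede the success. By \eqref{eq:counts}, at least $(1-C\eps)Tp$ of them equal $1/m$, and at least $(1-C\eps)T(1-p)$ equal $0$. All other factors of the wealth are log-concave in $\lambda$. Therefore, throughout the cell,
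\[
-\frac{\partial^2\ln W_\infty}{\partial\lambda^2}\ge(1-C\eps)\,T\Bigl[\frac{(1-m)^2}p+\frac{1-p}{(1-\lambda_0)^2}\Bigr]=\frac{(1-C\eps)J}{\lambda_0^2(1-\lambda_0)^2}.
\]
The maximum of $W_\infty$ on the cell is exactly $e^x$. A Gaussian integral and \eqref{eq:target} now give
\begin{equation}
\label{eq:narrow}
\int_{\text{cell}}W_\infty\,d\theta\le\frac{1+C\eps}{f_\nu(\theta_0)} .
\end{equation}

\paragraph{Undoing the change of measure}
Let $E$ be the event that the process succeeds in this cell and \eqref{eq:narrow} holds. This event does not depend on $\beta$, and we have shown that $\Pr_\beta(E)\ge F_k-C\eps$ on a fraction $1-2\eps$ of the cell. Hence
\[
\eps(F_k-C\eps)\le\int_{\text{cell}}\Pr_\beta(E)\,d\theta=\E\Bigl[\int_{\text{cell}}W_\infty\,d\theta;\,E\Bigr]\le\frac{(1+C\eps)\Pr(E)}{f_\nu(\theta_0)} .
\]
Let $\pi_k$ be the kept weight in block $k$. Summing over its cells, stage $k$ succeeds with probability at least $\pi_k(F_k-C\eps)$. Let $a_k$ be the probability that no stage with index below $k$ succeeds. By \eqref{eq:busy}, $F_k\ge a_k-\eps$, and so
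\[
a_{k+1}\le a_k-\pi_k(a_k-C\eps)\le e^{-\pi_k}a_k+C\eps\pi_k .
\]
Iterating gives $\alpha_\mu(g)\ge1-e^{-\tilde\Lambda}-C\eps\tilde\Lambda$. With \eqref{eq:kept}, this proves the lower bound. \qed

\subsection{Proof of Theorem~\ref{thm:order}}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:exact}, since $\Lambda_\mu\le CS$ and $S_0\le3S$.

For the lower bound, assume first that $S\le1$. As $\mu\downarrow0$, we have $I(\lambda,\mu)\uparrow\infty$. So, Lemma~\ref{lem:J}(a) and monotone convergence give $\sup_\mu\Lambda_\mu\ge cS$, an inequality valid for every boundary. Theorem~\ref{thm:exact} with a small universal $\eps$ then yields $\sup_\mu\alpha_\mu\ge cS-CS_0$.

For a second bound, let the $Y_t$ be independent with mean $1$ and values in $\{0,te^{g_t+1}\}$. Any finite number of these steps with $g_t<\infty$ is allowed when $\mu$ is small. If the first nonzero outcome occurs at time $t$, the bet $\lambda=1/t$ has wealth at least $(1-1/t)^{t-1}e^{g_t+1}\ge e^{g_t}$. Hence $\sup_\mu\alpha_\mu\ge1-e^{-S_0/e}\ge cS_0$. A convex combination of the two bounds gives $\sup_\mu\alpha_\mu\ge cS$.

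If $S>1$, set $g_t=\infty$ beyond a large time, so that $1<S<\infty$. Then add to $g$ the constant that makes $S=1$. Neither change increases $\alpha_\mu$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:horizon}}

\begin{proof}
We first study the functions $\phi_\mu$ in \eqref{eq:phi}.

\emph{Small $\kappa$.} Put $\lambda_\nu=\max(\kappa,\sqrt{\kappa\nu/(1-\nu)})$ and $r_\nu=\max(0,\ln(1/\lambda_\nu))$. Checking the cases $\frac\mu{1-\mu}\ge\kappa$ and $\frac\mu{1-\mu}<\kappa$ for $\mu\le\frac12$ shows that $r_\mu+r_{1-\mu}=\ln\frac1\kappa$. By Lemma~\ref{lem:J}(a,d), a side contributes at most $\sqrt{\kappa/\pi}\,(r_\nu+C)$ to $\phi_\mu(\kappa)$. For $\eps\le\frac14$ and $\lambda\in[\lambda_\nu/\eps,\eps]$, Lemma~\ref{lem:J}(b,d) gives $I(\lambda,\nu)\ge\kappa$ and $J(1,\kappa,\lambda)\ge(1-2\eps)\chi(\lambda)\kappa$. Letting $\kappa\to0$ and then $\eps\to0$, we get
\[
\phi_\mu(\kappa)\sim\sqrt{\kappa/\pi}\,\ln\tfrac1\kappa\qquad\text{uniformly in }\mu .
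\]

\emph{Large $\kappa$.} Since $I(\lambda,\nu)\le\ln\frac1\nu$, at most one side contributes when $\kappa>\ln2$. Its domain increases to $(0,1)$ as $\nu\downarrow0$. By Lemma~\ref{lem:J}(a), with $v\ge\kappa$,
\[
\phi(\kappa)=\int_0^1\sqrt{\frac{1-e^{-v}}{2\pi\lambda(1-\lambda)}}\,d\lambda\to\sqrt{\pi/2}\qquad(\kappa\to\infty).
\]

\emph{Continuity.} Multiplying $\kappa$ by $r\ge1$ multiplies $J(1,\kappa,\lambda)$ by a factor in $[1,r]$. It moves the left endpoint of the domain in $\lambda$ by at most $r-1$, because $I(\cdot,\nu)$ is convex and vanishes at $0$. The integrand with respect to $d\lambda$ is at most $(\lambda(1-\lambda))^{-1/2}$. So, the functions $\phi_\mu$ are equicontinuous, and $\phi$ is continuous and positive on $(0,\infty]$.

For the boundary in question, $S=e^{-x}\sqrt{\min(n,x)}\,\bigl(2+\max(0,\ln\frac nx)\bigr)$ and $S_0\le e^{-x}(1+\ln n)$. Thus $S_0/S\to0$ when $n,x\to\infty$. Now take for $x$ the claimed threshold plus a constant $u\ne0$. Let $\Lambda=\Lambda_\mu$ in case (i), and $\Lambda=\sup_\mu\Lambda_\mu$ in case (ii). In case (i), $x\sim y\to\infty$ and $\ln\frac nx\sim\ln\frac n\xi$. In both cases, the estimates above give
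\[
\Lambda\sim e^{-u}\ln\tfrac1{1-\delta},\qquad S=O(\Lambda),
\]
uniformly in $\mu$ in case (i). By Theorem~\ref{thm:exact}, the worst-case crossing probability is $(1+o(1))\bigl(1-(1-\delta)^{e^{-u}}\bigr)$. This is eventually below $\delta$ if $u>0$, and above $\delta$ if $u<0$.
\end{proof}

\section{Numerical Evaluation}
\label{sec:num}

The table evaluates two thresholds for $K_t$ at $\delta=0.05$. Both hold over an infinite horizon. For \eqref{eq:oj} we use the data-independent upper bound on $R_t$.

\begin{center}
\begin{tabular}{lcccc}
\hline
$t$ & $10^2$ & $10^4$ & $10^6$ & $10^9$\\
\hline
Inequality \eqref{eq:oj} & 5.9 & 8.2 & 10.5 & 13.9\\
Corollary~\ref{cor:boundary} & 7.5 & 8.1 & 8.6 & 9.1\\
\hline
\end{tabular}
\end{center}

The boundary of Corollary~\ref{cor:boundary} saves error probability for late times, and it is the larger of the two in small samples. A union bound combines them: use \eqref{eq:oj} at level $(1-\gamma)\delta$ and Corollary~\ref{cor:boundary} at level $\gamma\delta$, for any $\gamma\in(0,1)$. The minimum of the two thresholds never exceeds that of \eqref{eq:oj} by more than $\ln\frac1{1-\gamma}$, and it grows like $\ln\ln t$.

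\section{Discussion}
\label{sec:disc}

The optimal penalty for the best constant bet moves from the Darling--Erd\H{o}s value to the minimax regret as the confidence level increases. Two questions are left open.

\paragraph{Exact constants in small samples?}
The constant $C_\eps$ in Theorem~\ref{thm:exact} is large, so Theorem~\ref{thm:explicit} is the statement to use in computations. When a boundary spends a fixed share of its error probability on the first few observations, $S_0$ is comparable to $S$. In that case we determine the crossing probability only up to a constant factor.

\paragraph{Data-dependent penalties?}
Our lower bounds concern boundaries that depend on $t$, $\delta$ and $\mu$. A penalty that also uses the best bet or the empirical variance can be smaller on favorable data. Lemma~\ref{lem:curve} applies to any prior and so yields such penalties, but we have not characterized the optimal ones.

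\begin{thebibliography}{99}

\bibitem[Agrawal and Ramdas(2026)]{AR26}
S.~Agrawal and A.~Ramdas. Cover meets Robbins while betting on bounded data: $\ln n$ regret and almost sure $\ln\ln n$ regret. arXiv:2604.20172, 2026.

\bibitem[Chernoff(1959)]{Chernoff59}
H.~Chernoff. Sequential design of experiments. \emph{Annals of Mathematical Statistics}, 30:755--770, 1959.

\bibitem[Cover(1991)]{Cover91}
T.~M. Cover. Universal portfolios. \emph{Mathematical Finance}, 1:1--29, 1991.

\bibitem[Cover and Ordentlich(1996)]{CO96}
T.~M. Cover and E.~Ordentlich. Universal portfolios with side information. \emph{IEEE Transactions on Information Theory}, 42:348--363, 1996.

\bibitem[Darling and Erd\H{o}s(1956)]{DE56}
D.~A. Darling and P.~Erd\H{o}s. A limit theorem for the maximum of normalized sums of independent random variables. \emph{Duke Mathematical Journal}, 23:143--155, 1956.

\bibitem[Fan et~al.(2015)]{FGL15}
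X.~Fan, I.~Grama, and Q.~Liu. Exponential inequalities for martingales with applications. \emph{Electronic Journal of Probability}, 20:1--22, 2015.

\bibitem[Garivier and Capp\'e(2011)]{GC11}
A.~Garivier and O.~Capp\'e. The KL-UCB algorithm for bounded stochastic bandits and beyond. In \emph{Conference on Learning Theory}, 2011.

\bibitem[Honda and Takemura(2010)]{HT10}
J.~Honda and A.~Takemura. An asymptotically optimal bandit algorithm for bounded support models. In \emph{Conference on Learning Theory}, 2010.

\bibitem[Koolen et~al.(2025)]{KPL25}
W.~M. Koolen, M.~F. P\'erez-Ortiz, and T.~Lardy. A generalisation of Ville's inequality to monotonic lower bounds and thresholds. arXiv:2502.16019, 2025.

\bibitem[Lai and Siegmund(1977)]{LS77}
T.~L. Lai and D.~Siegmund. A nonlinear renewal theory with applications to sequential analysis I. \emph{Annals of Statistics}, 5:946--954, 1977.

\bibitem[Ming et~al.(2026)]{Ming}
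J.~Ming, A.~Ramdas, Y.~Shen, R.~Wang, and I.~Waudby-Smith. Combining e-values using demi-supermartingales. arXiv:2603.10329, 2026.

\bibitem[Orabona(2026)]{Orabona26}
F.~Orabona. Optimal priors for betting tests with bounded payoffs: An exact expected-time characterization. arXiv:2610.25821, 2026.

\bibitem[Orabona and Jun(2024)]{OJ}
F.~Orabona and K.-S. Jun. Tight concentrations and confidence sequences from the regret of universal portfolio. \emph{IEEE Transactions on Information Theory}, 70:436--455, 2024. arXiv:2110.14099.

\bibitem[Ordentlich and Cover(1998)]{OC98}
E.~Ordentlich and T.~M. Cover. The cost of achieving the best portfolio in hindsight. \emph{Mathematics of Operations Research}, 23:960--982, 1998.

\bibitem[Ram and Ramdas(2026)]{RR26}
A.~Ram and A.~Ramdas. An asymptotic law of the iterated logarithm for $\mathrm{KL}_{\inf}$. arXiv:2602.05259, 2026.

\bibitem[Robbins(1970)]{Robbins70}
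H.~Robbins. Statistical methods related to the law of the iterated logarithm. \emph{Annals of Mathematical Statistics}, 41:1397--1409, 1970.

\bibitem[Shin et~al.(2021)]{SRR21}
J.~Shin, A.~Ramdas, and A.~Rinaldo. Nonparametric iterated-logarithm extensions of the sequential generalized likelihood ratio test. arXiv:2010.08082, 2021.

\bibitem[Ville(1939)]{Ville39}
J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\bibitem[Woodroofe(1982)]{Woodroofe82}
M.~Woodroofe. \emph{Nonlinear Renewal Theory in Sequential Analysis}. SIAM, 1982.

\end{thebibliography}

\end{document}
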